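# Cascading Bandits with Frequency Control and Delay: Minimax Regret from Clicks Alone, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent sends each arriving user at most $M$ of $N$ messages over a window of length $D$. After skipping a message, the user may abandon the system, with a probability that depends on the sending frequency. Responses are delayed by at most $\tau_{\max}$. When clicks, skips and abandonments are all observed, Wang, Cao, Zhang and Qi proved regret $O((N+M^2)\sqrt{T\log T}+N\tau_{\max})$, treating $D$ as a constant.

We improve the dependence on $N$ and $M$ while observing only clicks. For known rewards in $[0,1]$ and $N\ge M\ge3$, the minimax regret from clicks alone is, up to logarithmic factors,
$$\min\{T,\ \sqrt{NT}+(NM)^{2/3}+\tau_{\max}+D\}.$$
If retention does not increase with frequency, the term $(NM)^{2/3}$ disappears. Our algorithm does not need to know $T$, $D$ or $\tau_{\max}$. It is not a polynomial-time algorithm.

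## 1 Introduction

A platform that sends promotional messages must decide what to send and how often. Wang, Cao, Zhang and Qi [1] model this as a cascading bandit. Message $i$ is clicked with unknown probability $v_i$. A user scheduled to receive $m$ messages stays after each skip with unknown probability $q(m)$. Their Theorem 3.4 states
$$\mathrm{Reg}(T)\le C(N+M^2)\sqrt{T\log T}+C'N\tau_{\max},\tag{1}$$
where $C'$ depends on $D$.

Their estimators count skips and abandonments. A platform often sees neither, because a user who has stopped reading looks the same as one who reads and declines. The data study in [2], for example, uses inactivity as a proxy for abandonment. We remove this observation assumption and also reduce the bound.

**Main results.** Let rewards lie in $[0,1]$, and put $\Lambda_T=\min\{M,\log(2NT)\}$. All constants below are absolute, and only clicks are observed.

- For arbitrary $q$, Theorem 4.8(i) gives regret $\tilde O(\sqrt{NT}+(NM)^{2/3}+\tau_{\max}+D)$.
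- For nonincreasing $q$, the case that motivates [1], Theorem 4.8(ii) gives
$$\mathrm{Reg}(T)\le C\big(\Lambda_T+\sqrt{\Lambda_T}\log 2N\big)\sqrt{NT\log(2NT)}+C(\tau_{\max}+D)\log 2M.\tag{2}$$
This implies a bound of the form (1), logarithms included, whenever $T\ge2$ and $\tau_{\max}\ge1$.
- For $M\ge3$, Theorem 4.9 shows that both rates, capped at $T$, are optimal for click-only feedback up to logarithmic factors.

A short pilot experiment locates the parameters well enough to linearize the model. We then transform the clicks so that each observation involves, to first order, one attraction probability and one retention probability. The observations thus form the edges of a graph on messages and frequencies. Least squares can amplify a linearization error by the square root of the dimension [9]. On this graph, a suitable design makes the amplification logarithmic.

**Related work.** Cascading bandits go back to Kveton et al. [3]. Without abandonment or delay, and with equal rewards, Vial et al. [4] established the rate $\tilde\Theta(\sqrt{NT})$ when $N$ is large compared with the list length. Observed abandonment is studied in [1, 2, 5]. TopRank [6] learns from clicks alone in a general click model, but with fixed list length, equal rewards and regret $\tilde O(\sqrt{M^3NT})$. Additive delay costs with no polynomial dependence on the dimension are known for multi-armed and linear bandits [7, 8].

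Several tools are borrowed. A pilot followed by a linear correction is Le Cam's one-step method. Gap-weighted exploration follows Dudík et al. [10], and barycentric spanners are from [11]. Lemma 4.5 adapts the localization theorem for electrical flows of Schild, Rao and Srivastava [12], using the heat-flow and entropy method behind its sharp form [13]. We prove it because our edge vectors have unequal entries, and we do not count it as a contribution.

## 2 Notations

Assume $N\ge2$ and $1\le M\le N$, with integers $D\ge1$ and $\tau_{\max}\ge0$. User $r$ arrives at time $r$, and the agent fixes her number of messages $m\le M$, which we call her *frequency*. She is sent $m$ distinct messages, the first immediately and the rest $\lfloor D/m\rfloor$ periods apart.

While present, she clicks on message $i$ with probability $v_i$. The agent then earns the known reward $R_i\in[0,1]$, and she leaves. After a skip she stays with probability $q(m)$. All these draws are independent.

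A click is reported, with its user and position, at most $\tau_{\max}$ periods after the message is sent. Delays may depend on anything that has already happened. **Nothing else is reported.**

- $\theta=(v,q)\in[0,1]^{N+M}$: a parameter. For a fixed list $S$ of length $m$, the symbols $v_k,R_k$ refer to its $k$th message, and $q$ means $q(m)$.
- $I_k$: the indicator of a click at position $k$, with mean $p_k(\theta)=v_kq^{k-1}\prod_{j<k}(1-v_j)$.
- $U(S)=\sum_kR_kp_k$: the payoff. Also $U^*=\max_SU(S)$ and $\Delta(S)=U^*-U(S)$.
- $\mathrm{Reg}(T)$: $TU^*$ minus the expected reward from the first $T$ users.
- $W_k(z)=z^{k-1}-\sum_{j<k}z^{k-j}I_j$, with mean $w_k(z;\theta)$. For $z\in[0,1]$ we have $|W_k(z)|\le1$.
- $\sigma=1-\min_iv_i$.
- $H(\ell)$: the sum of the $\ell$ largest $v_i$, capped at $1$.
- *Scale*: a power of two $\ell$ with $\ell=1$ or $2\ell\le M$. There are $J\le\log_2(2M)$ scales.
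- A scale $\ell$ is *suited to $m$* if $\ell=1$, or if $2\ell\le m$ and $\ell(1-q(m))\le1/2$.
- A scale $\ell$ is *light* if $\ell=1$, or if the $\ell$ smallest $v_i$ sum to at most $1/200$.
- $L_m$: the largest light scale suited to $m$. Also $L^*=\max_mL_m$.
- $c,C$: positive absolute constants that may change from line to line.

## 3 Learning algorithm

The algorithm runs in epochs of $n=1,2,4,\dots$ users. It keeps an estimate $\hat U$ of every list's payoff, with values in $[0,1]$ and initially zero. In an epoch, put $x=5\log(2Nn)$ and $\Lambda=\min\{M,x\}$.

- In the *general version*, $\rho$ is the least power of two that is at least $\min\{M,4x\}$, and $Q=C_1x^3(N+(NM)^{2/3})$.
- In the *monotone version*, $\rho=1$ and $Q=0$.

Set $B=\lceil\sqrt{\rho^3n\Lambda x/N}\rceil$, $\eta=\sqrt{x/B}$, $\beta=\rho^3\eta^2$, and
$$\varepsilon=C_0\Big[\big(\Lambda+\rho^{3/2}\sqrt\Lambda\log2N\big)\sqrt{Nx/n}+JQ/n\Big].$$
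First $C_1$ and then $C_0$ are chosen as large absolute constants.

The *greedy list* maximizes $\hat U$ at the start of the epoch. If $\varepsilon>1/2$, every user receives it. Otherwise the epoch is *active* and runs the following steps.

**Step 1 (check).** Give the greedy list to $n/4$ users, and let $u$ be their mean reward. Replace $\hat U$ by $\min\{\hat U,u\}$, and set $\hat\Delta=\max\hat U-\hat U$.

**Step 2 (block rounds).** Every message starts at *level* $1$. Run one round for each scale $\ell$, in increasing order. Round $\ell$ uses a frequency $m_\ell$, by default $m_1=1$ and $m_\ell=2\ell$ for $\ell\ge2$.

Split the messages of each level $h$ into as few blocks of size at most $h$ as possible. Extend each block to a list of length $m_\ell$, with the block first, and give it to $hB$ users. Let $\hat p_i$ be the click frequency of message $i$ in its own block. *Rank* the messages by $\hat p_i$. Promote to level $2\ell$ each level-$\ell$ message with $\hat p_i\le1/(64\ell)$.

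**Search (general version only).** Before Step 2, show each message alone to $s=\lceil Q/(N(u+\varepsilon))\rceil$ users. This defines three ways to order all messages:

- (a) by decreasing click count;
- (b) clicked messages first, in uniformly random order;
- (c) uniformly at random.

Before each round $\ell\ge2$ with $2\rho\ell\le M$, split the $\rho\ell$ lowest-ranked messages of round $\ell/2$ into equal halves $F_1,F_2$. For each $m>\rho\ell/2$, serve $\lceil sN/M\rceil$ users. Each user independently draws a half and an ordering type uniformly. She receives that half, followed by the other messages in a fresh ordering of that type, cut at length $m$. If some user clicks beyond position $\rho\ell/2$, set $m_\ell$ to her frequency.

**Step 3 (swap tests).** For each scale $\ell$, let $F$ and $G$ be the $\ell$ lowest- and highest-ranked messages of round $\ell$, each in a fixed order. For every $m\ge2\ell$, give $B$ users a length-$m$ list starting with $(F,G)$, and $B$ users one starting with $(G,F)$.

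An *interval event* is a click within a given interval of positions, or the complement of such an event. A parameter is *consistent* if, for every block list, test list and interval event, its probability $P$ and the observed frequency $\hat P$ satisfy
$$|\sqrt{\hat P}-\sqrt P|\le\eta/\sqrt h,$$
with $h=1$ for tests. It is *covered* if, under that parameter, every scale $\ell\le L^*/\rho$ is suited to $m_\ell$. Let $\Theta$ be the set of consistent, covered parameters.

**Step 4 (regression).** If $\Theta\ne\emptyset$, give $n/4$ users independent lists from the distribution of Lemma 4.6. Replace $\hat U$ by the estimate of that lemma.

There are at most $2J+3$ stages, counting each block round and search round separately. After each stage the algorithm *pauses* by giving the greedy list to $\lfloor n/(8J+12)\rfloor$ users, and only then reads the reports. Leftover users also receive the greedy list.

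A block round uses at most $(N+2\ell)B\le3NB$ users. Hence, in an active epoch and for large $C_0$,
$$\#\{\text{block and test users}\}\le5NJB\le\frac{n\varepsilon}{8},\qquad \#\{\text{search users}\}\le\frac{6JQ}{u+\varepsilon}\le\frac{n\varepsilon}{8(u+\varepsilon)}.\tag{3}$$
So the schedule fits within the epoch. We also have $1/n\le\beta\le2^{-12}$.

## 4 Proofs

We use two standard concentration facts. By Chernoff's bound, a frequency $\hat p$ from $k$ independent Bernoulli($p$) trials satisfies
$$\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>\sqrt{x/k}\big)\le2e^{-x}.\tag{4}$$
From $k\ge Cx$ i.i.d. samples of variance $V$, the median-of-means estimate has error at most $C\sqrt{Vx/k}$ with probability at least $1-e^{-x}$ [14].

The recursion $W_{k+1}(z)=z(W_k(z)-I_k)$ gives, by induction, $w_k(q;\theta)=q^{k-1}\prod_{j<k}(1-v_j)$. This is the probability that position $k$ is examined. The recursion also gives
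$$w_k(q;\theta)-w_k(z;\theta)=(q-z)\sum_{j<k}z^{k-1-j}q^{j-1}\prod_{i\le j}(1-v_i).\tag{5}$$
All statements about the algorithm in the lemmas concern one active epoch.

**Lemma 4.1** *Suppose $\theta$ is consistent with the block rounds up to $\ell$, and every scale $h\le\ell$ is suited to $m_h$. In round $\ell$, each message $i$ is examined in its block with probability at least $1/4$, and its level satisfies $1/h_i\le256v_i+1/\ell$. Moreover,*
$$\hat p_i\le\hat p_j\quad\Longrightarrow\quad v_i\le50v_j+128\eta^2/\ell.\tag{6}$$

*Proof.* We show by induction over rounds that messages of level $h\ge2$ have $v_i\le1/(2h)$. Given this in round $\ell'$, Bernoulli's inequality bounds each examination probability in a block below by $\frac12\cdot\frac12$. The click probability $p_i$ therefore lies in $[v_i/4,v_i]$. Since $\eta\le1/64$, a promoted message has
$$\sqrt{v_i}\le2(1/8+\eta)/\sqrt{\ell'}\le1/(2\sqrt{\ell'}),$$
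which completes the induction.

A message left at level $h<\ell$ has $\sqrt{v_i}\ge(1/8-\eta)/\sqrt h$, so $1/h\le256v_i$. Consistency in round $\ell$ now gives
$$\tfrac14\sqrt{v_i}-\eta/\sqrt\ell\le\sqrt{\hat p_i}\le\tfrac54\sqrt{v_i}+\eta/\sqrt\ell.$$
Thus $\hat p_i\le\hat p_j$ implies $\sqrt{v_i}\le5\sqrt{v_j}+8\eta/\sqrt\ell$, and (6) follows. □

**Lemma 4.2** *There are absolute constants $c_2,C_2$ with the following property. Let $\theta\in\Theta$ and $m\ge2$, and compute $\sigma$, $L=L_m$ and $H(L)$ under $\theta$. If $\lambda:=\sqrt{\beta/(\sigma H(L))}\le c_2$, then every $\theta'\in\Theta$ satisfies*
$$|q'(m)-q(m)|\le C_2\lambda/L,\qquad |v_i'-v_i|\le C_2\lambda\sigma\big(v_i+H(L)/L\big)\quad\text{for all }i.$$

*Proof.* Put $\ell=\max\{1,L/\rho\}$, $H=H(\ell)$ and $\lambda_0=\eta/\sqrt{\sigma H}$. Since $H(L)/\rho\le H\le H(L)$, we have $\lambda_0\le\lambda/\rho$. It therefore suffices to prove the bounds with $(\lambda_0,\ell,H)$ in place of $(\lambda,L,H(L))$. Lemma 4.1 applies to round $\ell$ because $\theta$ is covered.

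Consistency of both parameters gives, for every interval event,
$$|P-P'|\le4\eta\sqrt{P/h}+4\eta^2/h.\tag{7}$$
The weights $z^{k-j}$ lie in $[0,1]$ and are nondecreasing in $j$. Summation by parts therefore gives, on every block or test list,
$$|w_k(z;\theta)-w_k(z;\theta')|\le8\eta\qquad(0\le z\le1).\tag{8}$$

*Test blocks.* Let $F,G$ be the test blocks of scale $\ell$. By (6), $H\le50\sum_Gv_i+128\eta^2$, so $\sum_Gv_i\ge H/100$.

If $\ell\ge2$, lightness gives $\sigma\ge1/2$, and (6) gives $\sum_Fv_i\le1/2$. If $\ell=1$, the message $f$ in $F$ has the largest no-click frequency, so $\sqrt{1-v_f}\ge\sqrt\sigma-2\eta\ge\sqrt\sigma/2$. In both cases,
$$\prod_F(1-v_i)\ge\sigma/4.\tag{9}$$

*Retention.* Let $y,y'$ be the two retention probabilities at frequency $m$. Let $P_0$ and $P_1$ be the probabilities of a click in $G$ on the lists starting with $(G,F)$ and $(F,G)$. On the latter list, write $w(z)=w_{\ell+1}(z;\theta)$ and $w'(z)=w_{\ell+1}(z;\theta')$. Then
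$$P_1=w(y)P_0,\qquad P_1'=w'(y')P_0',\qquad w(y)\le\sigma,\qquad P_0\ge y^{\ell-1}(1-e^{-H/100})\ge cH.$$
By (7), $|P_0-P_0'|\le C\lambda_0P_0\le P_0/2$ and $|P_1-P_1'|\le C\lambda_0\sigma P_0$. Hence $|w(y)-w'(y')|\le C\lambda_0\sigma$.

We also have $|w(y')-w'(y')|\le C\lambda_0\sigma$. For $\ell\ge2$ this is (8). For $\ell=1$ we have $w(z)=z(1-v_f)$, and we apply (7) to the event of no click at position $1$.

It follows that $|w(y)-w(y')|\le C\lambda_0\sigma$. By (5) and (9),
$$|y^\ell-y'^\ell|=|y-y'|\sum_{j\le\ell}y'^{\ell-j}y^{j-1}\le C\lambda_0.$$
If $\ell\ge2$, then $y^\ell\ge1/2$ and so $y'^\ell\ge1/4$, which makes the sum at least $\ell/4$. Thus $|y-y'|\le C\lambda_0/\ell$ in all cases. For $\ell\ge2$, the same argument applies at frequency $m_\ell$.

*Attraction.* If $\ell=1$, then $\min\{v_i,1-v_i\}\le2\sigma H$. Applying (7) in round $1$ gives $|v_i-v_i'|\le C\lambda_0\sigma H$.

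If $\ell\ge2$, consider the block of message $i$ in round $\ell$. By (5), (8) and the bound at frequency $m_\ell$, its two examination probabilities differ by at most $C\lambda_0$. Both are therefore at least $1/8$. By (7) and Lemma 4.1,
$$|v_i-v_i'|\le8|p_i-p_i'|+C\lambda_0v_i\le C\big(\lambda_0v_i+\eta\sqrt{v_i/\ell}+\eta^2/\ell\big)\le C\lambda_0(v_i+H/\ell).$$
Since $\sigma\ge1/2$ in this case, the proof is complete. □

**Lemma 4.3** *Fix any $\theta$ and a list of length $m$. Put $\zeta=1/2000$, $L=L_m$, $H=H(L)$, $b_k=\sigma(v_k+H/L)$, $Z_k=\sum_{j\le k}(v_j+1/L)$, and*
$$f_k=(v_k+\zeta b_k)\prod_{j<k}(q+\zeta/L)(1-v_j+\zeta b_j).$$
*Then $\sum_{k=2}^mf_ke^{\zeta Z_{k-1}}\le C\sigma H$. In particular, $\sum_{k\ge2}p_k\le C\sigma H$ and $U^*\le CH(L^*)$.*

*Proof.* Let $X_k=\sum_{j\le k}(1-q+v_j)$. By maximality of $L$, either $4L>m$, or $2L(1-q)>1/2$, or every $2L$ messages have total attraction above $1/200$. Each case gives $k/L\le4+400X_k$ for $k\le m$. Hence $Z_k\le4+401X_k$.

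In the product defining $f_k$, the factor $j=1$ is at most $4\sigma$. Every other factor is at most $\exp(-(1-q+v_j)+2\zeta(v_j+1/L))$. Since $4\zeta\le1/401$, for $k\ge2$ we get
$$f_ke^{\zeta Z_{k-1}}\le C\sigma(v_k+H/L)e^{-\zeta Z_{k-1}}.$$
If $H=1$, then $v_k+H/L=Z_k-Z_{k-1}\le2$, and we compare the sum with $\int_0^\infty e^{-\zeta z}dz$. If $H<1$, the quantities $v_k+H/L$ sum to at most $2H$ over any $L$ consecutive positions. The bound $Z_k\ge k/L$ then gives a geometric series.

The last two claims follow from $p_k\le f_k$ and $p_1\le H(1)$. □

Now fix any $\bar\theta=(\bar v,\bar q)\in\Theta$. Define the observable statistics and the unknown error by
$$Y_k=I_k-\bar v_kW_k(\bar q),\qquad \delta=(v-\bar v,\ \bar q-q)\in\mathbb R^d,\qquad d=N+M.$$

**Lemma 4.4** *Using only $\Theta$, $\bar\theta$ and $R$, one can assign to each list $S$ a cutoff $K$, a number $U_0$, and for $k\le K$ a coefficient $a_k\in[-1,1]$, a weight $\mu_k>0$ and a feature $\phi_k\in\mathbb R^d$. The feature $\phi_k$ is nonnegative at the coordinate of the $k$th message, nonpositive at that of the frequency, and zero elsewhere. We have $\sum_k\mu_k\le C\Lambda$, and under every $\theta\in\Theta$:*

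*(a) $|\mathbb EY_k-\phi_k^\top\delta|\le C\beta\mu_k$;*

*(b) $\mathbb E(\sum_kt_kY_k)^2\le C\Lambda\sum_k\mu_kt_k^2$ for all real $t_k$;*

*(c) $|U(S)-U_0-\sum_ka_k\phi_k^\top\delta|\le C\Lambda\beta$.*

*Proof.* *Weights and cutoff.* Set $\mu_1=1$. Let $\mathrm{rem}_k$ be $p_k(\theta)$ minus its first-order Taylor polynomial at $\bar\theta$, so that $\mathrm{rem}_1=0$. Put $c_3=\min\{c_2,\zeta/(3C_2)\}$.

If $m=1$, or if every member of $\Theta$ has $\sigma H(L_m)<\beta/c_3^2$, take $K=1$. Lemma 4.3 then gives $\sum_{k>K}p_k\le C\beta$.

Otherwise choose $\theta^\circ\in\Theta$ with $\lambda\le c_3$, and compute $\lambda,\sigma,L,H,b_k,Z_k,f_k$ under $\theta^\circ$. For $k\ge2$ put
$$\nu_k=f_ke^{\zeta Z_{k-1}}/(\sigma H),\qquad\mu_k=\nu_k+\bar v_k.$$
Lemma 4.3 gives $\sum\nu_k\le C$. Let $K$ be the first $k$ with $\sum_{j\le k}\bar v_j\ge2x/\zeta$, or $m$ if there is none. Then $\sum_{k\le K}\mu_k\le C\Lambda$.

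The polynomial $t\mapsto p_k(\bar\theta+t(\theta-\bar\theta))$ is a product of affine factors. Assign width $b=1/L$ to each retention factor, and width $b=b_j$ to the factor involving $v_j$. By Lemma 4.2, a factor's constant term exceeds its value at $\theta^\circ$ by at most $C_2\lambda b$. Its slope has magnitude at most $2C_2\lambda b$.

Replace every slope by its absolute value. The resulting polynomial has nonnegative coefficients that dominate the original ones in magnitude. Its value at $t_0=\zeta/(3C_2\lambda)\ge1$ is at most $f_k$. Therefore, for $k\ge2$,
$$p_k(\theta)\le f_k\le\nu_ke^{-\zeta Z_{k-1}},\qquad|\mathrm{rem}_k|\le f_k/t_0^2\le C\beta\nu_k.\tag{10}$$
Since $\bar v_j\le2(v_j^\circ+1/L)$, the case $K<m$ forces $\zeta Z_K\ge x$. So again $\sum_{k>K}p_k\le Ce^{-x}\le C\beta$.

*Part (a).* Write $\bar p_k=p_k(\bar\theta)$. The mean of $Y_k$ has two exact expressions:
$$\mathbb EY_k=(v_k-\bar v_k)w_k(q;\theta)+\bar v_k\big(w_k(q;\theta)-w_k(\bar q;\theta)\big),$$
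$$\mathbb EY_k=(p_k-\bar p_k)+\bar v_k\sum_{j<k}\bar q^{\,k-j}(p_j-\bar p_j).$$
By the first expression and (5), the linear part at $\bar\theta$ is a nonnegative combination of $v_k-\bar v_k$ and $q-\bar q$. Define $\phi_k^\top\delta$ to be this linear part. By the second expression, the remainder is $\mathrm{rem}_k+\bar v_k\sum_{j<k}\bar q^{\,k-j}\mathrm{rem}_j$. Now (10) gives (a).

*Part (b).* At most one $I_k$ is nonzero, and $|W_k|\le1$. Thus
$$\Big(\sum t_kY_k\Big)^2\le2\sum t_k^2I_k+2\Big(\sum\bar v_k\Big)\sum\bar v_kt_k^2.$$
Take expectations and use $p_k,\bar v_k\le\mu_k$.

*Part (c).* Define $V_{K+1}=0$ and $V_k=\bar v_kR_k+(1-\bar v_k)\bar qV_{k+1}$, so that $V_k\in[0,1]$. Put $U_0=V_1$ and $a_k=R_k-\bar qV_{k+1}$. The recursion for $W_k=W_k(\bar q)$ gives
$$W_kV_k-W_{k+1}V_{k+1}=R_kI_k-a_kY_k.$$
Summing yields $\sum_{k\le K}R_kI_k=U_0+\sum_{k\le K}a_kY_k$. Take expectations, and apply (a) and the bound on $\sum_{k>K}p_k$. □

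**Lemma 4.5** *Let $y_e=\alpha_e\mathbf e_{i(e)}-\alpha_e'\mathbf e_{j(e)}\in\mathbb R^d$ be finitely many vectors, with $i(e)\ne j(e)$ and $\alpha_e,\alpha'_e\ge0$. Let $\Sigma^+$ be the pseudoinverse of $\Sigma=\sum_ey_ey_e^\top$. For all $s_e>0$,*
$$\sum_{e,f}s_es_f|y_e^\top\Sigma^+y_f|\le20\log(1+d)\sum_es_e^2.$$

*Proof.* Normalize $\sum s_e^2=1$, and discard coordinates that are not an endpoint of any $e$. It suffices to prove the bound with $A^{-1}$ in place of $\Sigma^+$, where $A=\Sigma+\epsilon I$, and then let $\epsilon\downarrow0$.

The matrix $A$ is positive definite with nonpositive off-diagonal entries. So $A^{-1}=\int_0^\infty e^{-tA}dt$ is entrywise nonnegative, and $A^{-1}\mathbf1>0$. With $\Psi=\mathrm{diag}(A^{-1}\mathbf1)$, replace $y_e$ by $\Psi y_e$ and $A$ by $\Psi A\Psi$. This preserves $y_e^\top A^{-1}y_f$ and $A\succeq\sum y_ey_e^\top$, and it makes $\kappa=A\mathbf1$ nonnegative. Writing $\nabla_eg=g_{i(e)}-g_{j(e)}$ and $c_e=\alpha_e\alpha'_e$, we have
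$$g^\top Ag'=\sum_ec_e\nabla_eg\,\nabla_eg'+\sum_i\kappa_ig_ig'_i.\tag{11}$$

Define the probability vector $\omega_i=\frac12\sum_{e\ni i}s_e^2$, and let $\Omega=\mathrm{diag}(\omega)$. The matrices $P_t=e^{-t\Omega^{-1}A}\Omega^{-1}$ are symmetric and entrywise nonnegative. They satisfy $A^{-1}=2\int_0^\infty P_t\Omega P_t\,dt$. The sum to be bounded is therefore at most
$$2\sum_a\omega_a\int_0^\infty\Big(\sum_es_e|y_e^\top P_t\mathbf e_a|\Big)^2dt.\tag{12}$$

Fix $a$ and put $h=P_t\mathbf e_a$. Since $\Omega\dot h=-Ah$, the mass $\sum\omega_ih_i$ starts at $1$ and does not increase. Coordinatewise, let $r=\sqrt{1+h}$ and $\psi=h/r=r-1/r$. For $e$ with endpoints $i,j$,
$$y_e^\top h=r_i\,y_e^\top\psi+\alpha'_e\psi_j\nabla_er=r_j\,y_e^\top\psi+\alpha_e\psi_i\nabla_er.$$
Use the expression containing the smaller of $\alpha_e,\alpha_e'$, together with $0\le\psi\le r$. This gives
$$(y_e^\top h)^2\le(r_i^2+r_j^2)\big[(y_e^\top\psi)^2+c_e(\nabla_er)^2\big].$$
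We also have $\sum_es_e^2(r_i^2+r_j^2)\le4$, $|\nabla_e\psi|\le2|\nabla_er|$ and $\psi^2\le h$. By Cauchy–Schwarz and (11), the integrand in (12) is at most
$$4\Big[\psi^\top A\psi+\sum_ec_e(\nabla_er)^2\Big]\le20\sum_ec_e(\nabla_er)^2+4\sum_i\kappa_ih_i.$$

Let $\mathrm{Ent}(t)=\sum_i\omega_i(1+h_i)\log(1+h_i)\ge0$. Apply (11) and the inequality $(z-z')\log(z/z')\ge4(\sqrt z-\sqrt{z'})^2$ to get
$$-\mathrm{Ent}'(t)=(\mathbf1+\log(1+h))^\top Ah\ge4\sum_ec_e(\nabla_er)^2+\sum_i\kappa_ih_i.$$
The integral in (12) is thus at most $5\,\mathrm{Ent}(0)\le10\log(1+1/\omega_a)$. Finally, Jensen's inequality gives $\sum_a\omega_a\log(1+1/\omega_a)\le\log(1+d)$. □

**Lemma 4.6** *Suppose $\Theta\neq\emptyset$. From the data one can define a distribution $\pi$ on lists with $\mathbb E_\pi\hat\Delta\le5\varepsilon$, and an estimate $\hat U'$ based on $n/4$ users served from $\pi$, with the following property. If the true parameter lies in $\Theta$ and these users' clicks have all been reported, then with probability at least $1-2NMe^{-x}$,*
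$$|\hat U'(S)-U(S)|\le(\varepsilon+\hat\Delta(S))/24\quad\text{for every }S.$$

*Proof.* *Design.* For $\pi$ of full support, let $\Sigma=\mathbb E_\pi\sum_k\phi_k\phi_k^\top/\mu_k$. For $y$ in the span of the features, define
$$|y|_2=(y^\top\Sigma^+y)^{1/2},\qquad|y|_1=\mathbb E_\pi\sum_k|y^\top\Sigma^+\phi_k|.$$
Put $\Gamma=20\log(1+d)\max_S\sum_k\mu_k\le C\Lambda\log2N$ and
$$\mathrm{cost}_\pi(S)=\frac1d\sum_k\frac{|\phi_k|_2^2}{\mu_k}+\frac1\Gamma\sum_k|\phi_k|_1.$$
The first term has $\pi$-mean $\mathrm{rank}(\Sigma)/d\le1$. The second also has $\pi$-mean at most $1$. This is Lemma 4.5 with $e=(S,k)$, $y_e=\sqrt{\pi(S)/\mu_k}\,\phi_k$ and $s_e=\sqrt{\pi(S)\mu_k}$.

Take $\pi=(1-\varepsilon)\pi'+\varepsilon\,\mathrm{Uniform}$. The range of $\Sigma$ does not depend on $\pi'$, so the cost is continuous in $\pi'$. By Kakutani's theorem, some $\pi'$ is supported on the maximizers of $\mathrm{cost}_\pi-\hat\Delta/\varepsilon$.

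The maximum is nonnegative because $\min\hat\Delta=0$. It equals its $\pi'$-mean, which is at most $4-\mathbb E_{\pi'}\hat\Delta/\varepsilon$ because $\pi'\le2\pi$. Hence
$$\mathbb E_\pi\hat\Delta\le5\varepsilon,\qquad\mathrm{cost}_\pi(S)\le4+\hat\Delta(S)/\varepsilon.\tag{13}$$

*Estimation.* For each user, form the vector $\xi=\Sigma^+\sum_k\phi_kY_k/\mu_k$. By Lemma 4.4(a) and (b),
$$|\mathbb E\,y^\top\xi-y^\top\delta|\le C\beta|y|_1,\qquad\mathbb E(y^\top\xi)^2\le C\Lambda|y|_2^2.$$
With probability at least $1-e^{-x}$, median-of-means therefore estimates $y^\top\delta$ to within $C\|y\|$, where $\|y\|=\sqrt{\Lambda x/n}\,|y|_2+\beta|y|_1$.

The features belonging to one message–frequency pair span a space of dimension at most two. Among their nonzero normalized versions $\phi/\|\phi\|$, choose a basis of that space with the largest absolute determinant. By Cramer's rule, every such feature $\phi$ has coefficients of magnitude at most $\|\phi\|$ in this basis.

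Estimate the at most $2NM$ basis functionals, and extend linearly within each pair. With the stated probability, every $\phi_k^\top\delta$ is then estimated to within $C\|\phi_k\|$.

Insert these estimates into $U_0+\sum_ka_k\phi_k^\top\delta$ and clip to $[0,1]$ to obtain $\hat U'$. Cauchy–Schwarz gives $\sum_k|\phi_k|_2\le C\sqrt{\Lambda N\,\mathrm{cost}_\pi(S)}$. By Lemma 4.4(c) and (13), the error is at most
$$C\big(\Lambda\sqrt{Nx/n}+\beta\Lambda\log2N\big)\big(4+\hat\Delta(S)/\varepsilon\big)\le\frac{C}{C_0}\big(\varepsilon+\hat\Delta(S)\big).$$
The claim follows for large $C_0$. □

**Lemma 4.7** *Consider the general version, with pauses of length at least $D+\tau_{\max}$. Condition on the outcome of Step 1, and suppose $U^*\ge\varepsilon$ and $u\le U^*+\varepsilon$. The probability that the true parameter is consistent but not covered is at most $C(N+n)e^{-x}$.*

*Proof.* Put $L=L^*$ and $A=H(L)/x$. Lemma 4.3 gives $u+\varepsilon\le3U^*\le CH(L)$, so
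$$sNA\ge cC_1x^2\big(N+(NM)^{2/3}\big).\tag{14}$$
Since $\sum_{k\le L}1/k\le x$, for some $k\le L$ there are $k$ messages with $v_i\ge A/k$. Call them *good*. Let $V=\sum_{i=1}^Nv_i\ge A$.

*One of the orderings is useful.* Given the click counts, consider the expectation of $1-\prod(1-v_i)$, with the product over the first $k$ messages of an ordering. Let $\alpha$ be the largest of the three expectations. We claim that, except with probability $CNe^{-x}$,
$$\alpha\ge\frac{cA}{x}\min\{1,\sqrt{sA/N}\}.\tag{15}$$

If $sA/k\ge16x$, then by (4) each of the first $k$ messages in ordering (a) has $v_i\ge A/(4k)$. Hence $\alpha\ge cA$.

Otherwise $k>sA/(16x)$. Each good message is then clicked at least once with probability at least $csA/(kx)$, independently of the others. By (14) and Chernoff's bound, except with probability $2e^{-x}$, at least $csA/x$ good messages are clicked and there are at most $2sV$ clicks in total. Ordering (b) then gives
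$$\alpha\ge c\,\frac Ak\cdot\frac{sA}x\min\Big\{1,\frac k{sV}\Big\}.$$
By Maclaurin's inequality, ordering (c) gives $\alpha\ge1-(1-V/N)^k\ge c\min\{1,kV/N\}$. If $kV\ge N$, this proves (15). If not, multiplying the two bounds gives
$$\alpha^2\ge\frac{cA^2}{Nx}\min\{sV,k\}\ge\frac{csA^3}{Nx^2},$$
which again proves (15).

*Each search round succeeds.* We use induction over scales $2\le\ell\le L/\rho$. For such a scale, $2\rho\ell\le M$, so the search round is run and $\rho\ge4x$. Lemma 4.1 applies to round $\ell/2$. By (6) and the lightness of $L$, the total attraction of $F_1\cup F_2$ is at most $1/4+256\rho\eta^2\le1/2$.

Choose $m^*$ with $L_{m^*}=L$. Then $m^*\ge2L\ge\rho\ell/2+k$ and $q(m^*)^{2L}\ge1/4$. The set function $P\mapsto1-\prod_P(1-v_i)$ is subadditive, and $P=(P\setminus F_1)\cup(P\setminus F_2)$. So a search user at frequency $m^*$ clicks beyond position $\rho\ell/2$ with probability at least $c\alpha$.

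By (14) and (15), the expected number of such clicks is at least
$$\frac cx\min\Big\{\frac{sNA}M,\frac{(sNA)^{3/2}}{NM}\Big\}\ge x$$
for large $C_1$. One of them therefore occurs, except with probability $e^{-x}$.

Every frequency tried exceeds $\rho\ell/2\ge2\ell$. If $\ell$ is not suited to it, a click beyond position $\rho\ell/2$ has probability at most $e^{-\rho/4}\le e^{-x}$. A union bound over at most $n$ users excludes all such clicks. Hence $\ell$ is suited to $m_\ell$. □

**Theorem 4.8** *In the click-only model of Section 2, the following hold for every $T\ge1$, with an absolute constant $C$.*

*(i) For arbitrary $v$ and $q$, the general version satisfies*
$$\mathrm{Reg}(T)\le C\Lambda_T^2\log(2N)\sqrt{NT\log(2NT)}+C\big(N+(NM)^{2/3}\big)\log^5(2NT)+C(\tau_{\max}+D)\log2M.$$

*(ii) For arbitrary $v$ and nonincreasing $q$, the monotone version satisfies (2).*

*Proof.* Call an active epoch *bad* if any of the following occurs:

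- its pauses are shorter than $D+\tau_{\max}$;
- $u$ differs from the payoff of the greedy list by more than $\varepsilon$;
- $U^*\ge\varepsilon$, and Step 4 does not return an estimate with the accuracy of Lemma 4.6.

When the pauses are long enough, all clicks of a stage are reported before they are needed. By (4), the true parameter is then consistent except with probability $CN^4e^{-x}$.

In the monotone version the true parameter is always covered, because $2\le\ell\le L_m$ implies $2\ell\le m$ and $q(2\ell)\ge q(m)$. In the general version we use Lemma 4.7. Together with Lemma 4.6 and Hoeffding's inequality for $u$, this shows that an epoch with long pauses is bad with probability at most $CN^4ne^{-x}\le C/n$. Summing over the epoch sizes $n\le T$ gives
$$\sum_nn\,\mathbb P(\text{bad})\le CJ(D+\tau_{\max})+C\log2T.\tag{16}$$

For an estimate $\hat U$, define its error by $e=\max_S\big(|\hat U(S)-U(S)|-\Delta(S)/4\big)\ge0$. Then $|\max\hat U-U^*|\le e$, and so
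$$\big|(\max\hat U-\hat U(S))-\Delta(S)\big|\le2e+\Delta(S)/4.\tag{17}$$
Let $g_n=\min\{e,U^*\}$ at the start of the epoch of size $n$. By (17), the greedy list has gap at most $3g_n$.

Suppose the first two kinds of failure do not occur. Then $U^*-3g_n-\varepsilon\le u\le U^*+\varepsilon$. After Step 1, the error is at most $\max\{e,U^*-u\}$ and also at most $\max\{u,U^*\}$. It is therefore at most $3g_n+\varepsilon$, and (17) gives
$$|\hat\Delta(S)-\Delta(S)|\le6g_n+2\varepsilon+\Delta(S)/4.\tag{18}$$

*Regret in one epoch.* Greedy users lose at most $3g_n$ each. Search users lose at most $U^*\le u+\varepsilon+3g_n$ each, and block and test users at most $1$ each. Regression users lose $C(\varepsilon+g_n)$ each in expectation, by (13) and (18). With (3), the expected regret of the epoch is at most
$$Cn(\varepsilon+\mathbb Eg_n)+n\,\mathbb P(\text{bad}).\tag{19}$$
This also holds for inactive epochs, where $\varepsilon>1/2$. Since gaps are nonnegative, it holds for an unfinished last epoch too.

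*Contraction.* Consider an active epoch that is not bad and has $U^*\ge\varepsilon$. By Lemma 4.6 and (18), the new error is at most $\varepsilon/8+g_n/4$. If instead $U^*<\varepsilon$, or the epoch is inactive, then $g_{2n}\le2\varepsilon$. In every case,
$$g_{2n}\le2\varepsilon+g_n/4+\mathbf1\{\text{bad}\}.$$
Multiply by $2n$, take expectations and sum over epochs. The term $\frac12\sum_nn\,\mathbb Eg_n$ is absorbed on the left. With (16) and (19), we obtain
$$\mathrm{Reg}(T)\le C\sum_nn\varepsilon+CJ(D+\tau_{\max})+C\log2T.$$
Substituting $\rho\le8\Lambda$ and the value of $Q$ gives (i). Substituting $\rho=1$ and $Q=0$ gives (ii). □

To compare (2) with (1), note that $\sqrt N\Lambda_T\le\sqrt NM\le N+M^2$. Also $\sqrt{N\Lambda_T}\log2N\le CN^{3/4}M^{1/2}\le C(N+M^2)$. For $T\ge N$ we have $\log(2NT)\le3\log T$, and for $T<N$ the trivial bound $\mathrm{Reg}(T)\le T$ suffices.

**Theorem 4.9** *Let $N\ge M\ge3$. For every click-only policy, including those that revise a user's remaining messages during her window, some instance has*
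$$\mathrm{Reg}(T)\ge c\min\{T,\ \sqrt{NT}+(NM)^{2/3}+\tau_{\max}+D\}.$$
*The bound without the term $(NM)^{2/3}$ holds on an instance with nonincreasing $q$.*

*Proof.* Set all rewards to $1$. The list a user would receive if she never clicked is independent of her own draws, so every user contributes nonnegative expected regret. It suffices to prove the bound for each of the four terms separately, capped at $T$.

*The term $\sqrt{NT}$.* If $q\equiv0$, only first messages matter. This is an $N$-armed Bernoulli bandit, whose minimax regret is at least $c\min\{T,\sqrt{NT}\}$ [15, proof of Theorem 5.1].

*The term $\tau_{\max}$.* Let $q\equiv0$, and let all delays equal $\tau_{\max}$. Give one uniformly random message attraction $1$ and the others attraction $0$. Each of the first $\min\{T,\tau_{\max}\}$ users loses at least $1/2$ in expectation.

*The term $D$.* Let $v\equiv1/2$, $q(1)=q(2)=1$, and $q(m)=0$ for $m\ge4$. Compare $q(3)=1$ with $q(3)=0$. Frequency $2$ earns $3/4$, frequency $3$ earns $7/8$ or $1/2$, and all others earn $1/2$. The two gaps of any frequency thus sum to at least $1/8$.

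The instances are indistinguishable until a second message is sent at frequency $3$. One of them therefore has regret at least $\min\{T,D/3\}/16$.

All instances so far have nonincreasing $q$.

*The term $(NM)^{2/3}$.* Put $\ell=\lceil(NM)^{1/3}\rceil$ and $n_0=\lfloor(NM)^{2/3}/500\rfloor$. If $\ell<25$ or $\ell>M/2$, then $(NM)^{2/3}\le CN$ and the first bound suffices. If $D>n_0$, the third bound suffices. Assume that neither case occurs.

Choose $m^*$ uniformly among the integers in $(M/2,M]$. Set $q(m^*)=1-1/\ell$, and $q(m)=0$ for all other $m$. Independently, let each $v_i$ equal $1/\ell$ with probability $\ell/N$ and $0$ otherwise. Reports are immediate.

A binomial variable with integer mean $\ell$ has median $\ell$. So with probability at least $1/2$ there are at least $\ell$ nonzero messages, and
$$\mathbb EU^*\ge\tfrac12(1-1/\ell)^{\ell-1}(1-e^{-1})\ge1/10.$$

Up to time $t=2n_0$, couple the process with a reference run that has the same $v$ and $q\equiv0$. The two runs agree until the first click beyond position $1$.

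In the reference run, call a message *discovered* once it has been clicked. Given the reports, an undiscovered message has mean attraction at most $1/N$, since the prior is a product and non-clicks only lower the posterior mean. The expected number of discoveries is therefore at most $t/N$. For any user, summing over her messages sent by time $t$ gives
$$\mathbb E\sum_k(1-1/\ell)^{k-1}v_k\le\frac\ell N+\frac t{N\ell}.$$
The reference run and $v$ are independent of $m^*$ and of the draws governing later positions. So the runs separate by time $t$ with probability at most
$$\frac{2t}M\Big(\frac\ell N+\frac t{N\ell}\Big)\le\frac1{50}.$$

Since $D\le n_0$, the first $\min\{T,n_0\}$ users receive all their messages by time $t$. Each earns at most $1/\ell+1/50\le3/50$ in expectation. The regret, averaged over the prior, is thus at least $\min\{T,n_0\}/25$. □

## References

[1] D. Wang, J. Cao, Y. Zhang, W. Qi. Cascading bandits: Optimizing recommendation frequency in delayed feedback environments. NeurIPS, 2023.

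[2] J. Cao, W. Sun, Z.-J. M. Shen. Doubly adaptive cascading bandits with user abandonment. *Operations Research*, doi:10.1287/opre.2024.1449.

[3] B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan. Cascading bandits: Learning to rank in the cascade model. ICML, 2015.

[4] D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant. Minimax regret for cascading bandits. NeurIPS, 2022.

[5] J. Cao, W. Sun. Dynamic learning of sequential choice bandit problem under marketing fatigue. AAAI, 2019.

[6] T. Lattimore, B. Kveton, S. Li, C. Szepesvári. TopRank: A practical algorithm for online stochastic ranking. NeurIPS, 2018.

[7] T. Lancewicki, S. Segal, T. Koren, Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. ICML, 2021.

[8] O. Schlisselberg, M. Zhang, Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.

[9] T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.

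[10] M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, T. Zhang. Efficient optimal learning for contextual bandits. UAI, 2011.

[11] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

[12] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. SODA, 2018.

[13] O. Gurel-Gurevich, A. Nachmias, S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

[14] G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*, 2019.

[15] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
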